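\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Tuned Step Stands In for Localisation:\\ Adaptive Conformal Inference under Reversible Regimes}
\author{Claude}
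\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can similarity weights, or any other use of side information, improve on adaptive conformal inference (ACI) once its step size is tuned? When the hidden regime is a reversible Markov chain, by at most a constant times the one-step movement of the ideal interval. Let $\rho$ be the root mean square one-step change of the regime's $(1-\alpha)$-quantile. Tuned ACI, which sees only its own misses, has mean pinball loss within $2.6\sqrt{\alpha(1-\alpha)}\,\rho$ of an oracle that knows the regime. The state space is arbitrary, and no density bound, bounded range or mixing rate is assumed. The known path-length bounds give order $\sqrt\rho$. No method based on past residuals can guarantee a smaller order than $\rho$. Reversibility cannot be dropped: on a cycle of $n$ regimes, every step size loses a further factor of order $\sqrt n$. A parallel bound controls the regime-conditional coverage of the level update with a rolling pool. The proofs rest on an inequality of independent interest. For a function of a stationary reversible chain, the expected sum of squared upward increments along any stopping times is at most twice the expected sum of squared one-step increments, and the constant two is sharp.
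\end{abstract}

\noindent\textbf{Keywords:} conformal prediction; adaptive conformal inference; localisation; hidden Markov model; reversible Markov chain; quadratic variation

\noindent\textbf{MSC 2020 classes:} 62G15; 62L20; 60J10

\section{Introduction}
\label{sec:intro}

When can a method that recognises the current regime of a stream do much better than adaptive conformal inference (ACI) with a well chosen step size? For slowly moving Markov regimes, only when the regimes circulate, that is, when some transitions are more frequent than their reverses. Under detailed balance, complete knowledge of the regime is worth at most a constant times the distance that the ideal threshold moves in one step (Theorem~\ref{thm:score}). On a cycle it can be worth an unbounded multiple of that distance (Proposition~\ref{prop:cycle}).

The question comes from \citet{opoku2026dasc}. They compare drift-aware spectral conformal prediction (DASC), which weights past residuals by spectral similarity, with the ACI of \citet{gibbs2021adaptive}. In their design with recurring regimes, the weights help at a slow step, and the advantage largely disappears when the step is tuned. They propose that a faster step can replace localisation. Their supporting analysis is a differential equation for two alternating Gaussian regimes, and it concerns long-run regime coverage and not the interval score. They leave open which streams, or which features, would reverse the finding.

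Existing theory gives a weak answer. Suppose the ideal threshold moves by about $\rho$ per step. The bounds for ACI with step $\eta$ have the form $\eta+\rho/\eta$ \citep{gibbs2021adaptive,gibbs2024conformal}, so they leave room for localisation to gain order $\sqrt\rho$. We prove a bound of the form $\eta+\rho^2/\eta$ for every reversible regime chain. This form is classical when the target is a martingale. A recurring regime is far from that case: its motion is partly predictable, and the predictable part is correlated with the error of the tracker. Our main step shows that, under detailed balance, this correlation has only a second-order effect on any tracker that drifts towards the target.

\paragraph{Contributions.}
\begin{enumerate}[label=(\arabic*)]
\item \emph{A sharp inequality for reversible chains} (Section~\ref{sec:ineq}). Sampling a function of the chain at arbitrary stopping times increases its expected quadratic variation by at most a universal factor. A version with noise applies to every adapted tracker.
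\item \emph{The value of localisation} (Sections~\ref{sec:score} and~\ref{sec:lower}). Write $\sigma^2=\alpha(1-\alpha)$. No method improves the mean pinball loss of tuned ACI by more than $\frac{3\sqrt3}{2}\sigma\rho$. On some reversible streams, every method based on past residuals loses at least $\sigma\rho/8$ to the oracle. ACI is therefore minimax among such methods up to a universal constant. The upper bound fails on cycles.
\item \emph{Conditional coverage at the target level} (Section~\ref{sec:coverage}). For reversible chains, the first moment of the drift in the hidden Markov bound of \citet{gibbs2021adaptive} can be replaced by the second moment. The result allows a rolling, weighted pool and the projected update.
\item \emph{Recency weights} (Section~\ref{sec:decay}). If the chain also has non-negative spectrum, the level-averaged loss of tuned decay-weighted conformal prediction is at most $4/3$ times that of any forecast that knows all past regimes. The constant is sharp.
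\end{enumerate}

Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:method} fixes the model. Section~\ref{sec:theory} contains the statements, Section~\ref{sec:discussion} their limits, and Appendix~\ref{app:proofs} the proofs.

\section{Related work}
\label{sec:related}

\paragraph{Online conformal inference under drift.} The closest result is Theorem~4.2 of \citet{gibbs2021adaptive}. In a hidden Markov model, it bounds the mean squared conditional coverage error by the step size and the mean absolute change of the ideal level. \citet{elhalabi2026adaptive} study that model with delayed feedback. \citet{gibbs2024conformal} bound the pinball regret on arbitrary sequences by a path length, following \citet{zinkevich2003online}. \citet{liang2026optimal} give minimax rates for training-conditional regret under drift. \citet{zaffran2022adaptive} and \citet{gui2026cost} quantify what feedback costs on stationary and on independent data.

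\paragraph{Weighted and localised calibration.} Recency weights are analysed by \citet{barber2023beyond}, and weights that depend on the test point by \citet{guan2023localized} and \citet{hore2025local}. Recent methods combine similarity weights with the ACI update \citep{heurich2026rarecp,opoku2026dasc}. Our comparison is with the regime oracle, so it covers all choices of features and weights at once.

\paragraph{Tracking a moving parameter.} For a parameter that follows a random walk, constant-step stochastic approximation has error of order $\eta+\rho^2/\eta$ \citep{benveniste1990adaptive}. For general drift and strongly convex losses, the tuned order is $\rho^{2/3}$ \citep{cutler2023stochastic}. Regret bounds in the squared path length are known under curvature assumptions with several exact gradients per round \citep{zhang2017improved}. Here the loss may have no curvature, and the feedback is one noisy bit per round.

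\paragraph{Increments of reversible chains.} At deterministic times, the squared increments of a function of a stationary reversible chain grow at most linearly \citep{ball1992markov}. The decomposition into forward and backward martingales gives maximal inequalities \citep{lyons1988crossing,naor2006markov}. It does not directly handle stopping times, because a forward stopping time need not be a backward one. Our symmetrisation is modelled on the potential-theoretic proof of the strong capacitary inequality of \citet{mazya1985sobolev}, for which see \citet{hansson1979imbedding} and \citet{fukushima2003capacitary}. To our knowledge the inequality for arbitrary stopping times and its version with noise are new.

\section{Methods under comparison}
\label{sec:method}

\subsection{Setting and notation}

A forecaster predicts $Y_t$ by $\widehat f_t$, with residual $R_t=\abs{Y_t-\widehat f_t}$. A method chooses a threshold $q_t$ and reports $[\widehat f_t-q_t,\widehat f_t+q_t]$. Its miss indicator is $E_t=\ind\{R_t>q_t\}$. The target miss rate is $\alpha\in(0,1)$, and $\sigma^2=\alpha(1-\alpha)$. We write $z_+=\max(z,0)$, $z_-=(-z)_+$ and $z_+^2=(z_+)^2$.

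The regime $X_t$ takes values in an arbitrary measurable space. The filtration $(\cF_t)_{t\ge0}$ contains the regimes, observations and side information up to time $t$. Put $\cG_t=\cF_{t-1}\vee\sigma(X_t)$.

\begin{assumption}[Reversible regime model]
\label{ass:A}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $X_0$ has law $\pi$, the law of $X_t$ given $\cF_{t-1}$ is $P(X_{t-1},\cdot)$, and the measure $\pi(dx)P(x,dx')$ is symmetric.
\item Given $\cG_t$, the residual $R_t$ has distribution function $F(\cdot\mid X_t)$, and $\E R_1^2<\infty$.
\end{enumerate}
\end{assumption}

Under (i), $P$ is a self-adjoint contraction on $L^2(\pi)$. We call the chain \emph{positive} if the spectrum of $P$ lies in $[0,1]$. Positivity is assumed only where stated.

\begin{remark}[Scope of Assumption~\ref{ass:A}]
Part (i) holds for stationary two-state chains, birth--death chains and Gaussian $\mathrm{AR}(1)$ processes, and for any finite or countable product of independent such chains. The model thus includes stochastic volatility with many time scales. Lazy reversible chains are positive, and so are reversible continuous-time processes sampled on a grid. The residual laws may have atoms and gaps, and the chain need not be ergodic.
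\end{remark}

\subsection{The oracle and the loss}

The \emph{regime oracle} uses $u_t=u(X_t)$, where $u(x)=\inf\{r:F(r\mid x)\ge1-\alpha\}$. By Markov's inequality $u\in L^2(\pi)$. The speed of the oracle is
\begin{equation}
\label{eq:rho}
\rho=\bigl\{\E(u_1-u_0)^2\bigr\}^{1/2}.
\end{equation}
The pinball loss is $\ell_\alpha(q,R)=(1-\alpha)(R-q)_++\alpha(q-R)_+$, and the mean excess loss of a method is
\[
\cR_T=\frac1T\sum_{t=1}^T\E\bigl[\ell_\alpha(q_t,R_t)-\ell_\alpha(u_t,R_t)\bigr].
\]
Every $\cG_t$-measurable threshold has $\cR_T\ge0$. An upper bound on $\cR_T$ for ACI therefore bounds the advantage of every competitor, including one that is told the current regime.

For $q\ge0$ the interval score \citep{gneiting2007strictly} equals $(2/\alpha)\ell_\alpha(q,R)+2R$. A negative threshold is scored as $q=0$, which lowers its loss. So the excess interval score is at most $(2/\alpha)\cR_T$.

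\subsection{The two forms of the update}

The \emph{threshold form} of ACI, also called quantile tracking \citep{angelopoulos2023conformal}, starts from a constant $q_1$ and sets
\begin{equation}
\label{eq:threshold}
q_{t+1}=q_t+\eta(E_t-\alpha),\qquad\eta>0.
\end{equation}
The \emph{level form} uses a $\cG_t$-measurable distribution function $\widehat F_t$, for example that of a rolling pool with any weights. It starts from a constant $\alpha_1\in[0,1]$ and sets
\begin{equation}
\label{eq:level}
q_t=\inf\{r:\widehat F_t(r)\ge1-\alpha_t\},\qquad
\alpha_{t+1}=\Pi_J\bigl(\alpha_t+\gamma(\alpha-E_t)\bigr),\qquad\gamma>0.
\end{equation}
Here $q_t=+\infty$ if $\alpha_t\le0$ and $q_t=-\infty$ if $\alpha_t\ge1$. The map $\Pi_J$ is the projection onto a closed interval $J$, and $J=\mathbb R$ gives the free update. For both forms, put
\[
p_t=\Prob\{E_t=1\mid\cG_t\},\qquad v_T=\frac1T\sum_{t=1}^T\E(E_t-\alpha)^2\le1.
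\]

\section{Theory}
\label{sec:theory}

The first subsection concerns the chain alone. The later ones apply it to ACI and show what cannot be improved.

\subsection{An inequality for reversible chains}
\label{sec:ineq}

In this subsection only Assumption~\ref{ass:A}(i) is used, and $u$ is \emph{any} function in $L^2(\pi)$. Let $u_t=u(X_t)$, define $\rho$ by \eqref{eq:rho}, fix $T\ge1$ and put
\[
V=T\rho^2=\E\sum_{t=1}^T(u_t-u_{t-1})^2 .
\]
For $r\ge0$ let $H_r(z)=z_+^2-(z-r)_+^2$. This function vanishes for $z\le0$, and $0\le H_r'(z)\le2z_+$.

\begin{lemma}[One-sided energy bound]
\label{lem:energy}
Let $B_0,\ldots,B_T$ be non-negative, adapted and square integrable, with $B_0=B_T=0$. Put $A_t=B_{t-1}+u_t-u_{t-1}$. Suppose there are integrable, $\cG_t$-measurable $N_t\ge0$ such that, for each $r\ge0$ and $1\le t\le T$,
\begin{equation}
\label{eq:huber}
\E[H_r(B_t)\mid\cG_t]\le H_r(A_t)+N_t\quad\text{almost surely.}
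\end{equation}
Then, with $N=\sum_{t=1}^T\E N_t$,
\[
\sum_{t=1}^T\E(A_t^2-B_t^2)\le V+\sqrt{V(V+2N)} .
\]
\end{lemma}

Think of a follower that stays below the target. Its gap is $A_t$ after the target has moved, and $B_t$ after it has responded. The lemma bounds the total squared gap that the follower can remove. The proof compares the follower with a copy of itself that shares the present state and has an independent past.

\begin{theorem}[Quadratic variation along stopping times]
\label{thm:stopping}
For all stopping times $0\le\tau_0\le\tau_1\le\cdots\le\tau_k\le T$,
\begin{equation}
\label{eq:stopping}
\E\sum_{i=1}^k\bigl(u_{\tau_i}-u_{\tau_{i-1}}\bigr)_+^2\ \le\ 2\,\E\sum_{t=1}^T(u_t-u_{t-1})^2 .
\end{equation}
The constant $2$ is the best possible, even for positive chains on finite sets.
\end{theorem}

Applying \eqref{eq:stopping} to $u$ and $-u$ bounds the expected sum of all squared increments by $4V$. Summing over coordinates extends that bound to functions with values in a separable Hilbert space. The restriction to stopping times is essential. Brownian motion has infinite quadratic variation over partitions chosen in hindsight \citep{taylor1972exact}, so for such partitions no constant works for the simple random walk on a long cycle.

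The next theorem allows the follower to be noisy and sometimes to move the wrong way.

\begin{theorem}[Tracking inequality]
\label{thm:tracking}
Let $w_1$ be $\cF_0$-measurable and $\Delta_t$ be $\cF_t$-measurable, all square integrable. Let $w_{t+1}$ be any $\cF_t$-measurable point of the closed interval between $w_t+\Delta_t$ and $u_t$. Put
\[
m_t=(u_t-w_t)\,\E[\Delta_t\mid\cG_t],\qquad
Q=\E(u_1-w_1)^2+\sum_{t=1}^T\E\bigl[\Delta_t^2+2(m_t)_-\bigr].
\]
Then
\begin{equation}
\label{eq:tracking}
\sum_{t=1}^T\E(m_t)_+\ \le\ \frac12\Bigl(\sqrt V+\sqrt{V+Q}\Bigr)^2\ \le\ 2V+Q .
\end{equation}
\end{theorem}

The theorem assumes nothing about how the step $\Delta_t$ depends on the state or on the past. In particular, the drift towards the target may be arbitrarily weak in some regimes and discontinuous in others.

\subsection{The interval score of a tuned step}
\label{sec:score}

We return to the oracle quantile $u$. For the threshold form, let $\cR^*=\inf_{\eta>0}\limsup_{T\to\infty}\cR_T$ be the long-run excess loss after tuning.

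\begin{theorem}[A tuned step stands in for localisation]
\label{thm:score}
Suppose Assumption~\ref{ass:A} holds, and run \eqref{eq:threshold}.
\begin{enumerate}[label=(\alph*)]
\item For every $\eta>0$ and $T\ge1$,
\[
\cR_T\le\frac1{2\eta}\Bigl(\rho+\sqrt{\rho^2+\eta^2v_T+T^{-1}\E(u_1-q_1)^2}\Bigr)^2 .
\]
\item We have $v_T\to\sigma^2$ and
\begin{equation}
\label{eq:main}
\cR^*\le\frac{3\sqrt3}{2}\,\sigma\rho .
\end{equation}
If $\rho>0$, the step $\eta=\sqrt3\,\rho/\sigma$ achieves this bound.
\item Suppose the chain is positive. If some $\cF_{t-1}$-measurable threshold $\widetilde q_t$ satisfies $\E(\widetilde q_t-u_t)^2\le\varepsilon^2$, then $\cR^*\le\frac{3\sqrt6}{2}\,\sigma\varepsilon$.
\end{enumerate}
\end{theorem}

In words: no choice of features, kernel, gate or pool improves the mean interval score of tuned ACI by more than $3\sqrt{3(1-\alpha)/\alpha}\,\rho$. Part (c) states the substitution without reference to the speed of the regimes. Whenever any method can predict the ideal threshold accurately from the past, the score of tuned ACI is already close to that of the oracle.

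\emph{Relation to earlier work.} The usual analysis of \eqref{eq:threshold} leaves the cross term $\E[(u_t-q_{t+1})(u_{t+1}-u_t)]$. It is zero for a martingale target. The path-length argument bounds it by $D\,\E\abs{u_1-u_0}$, where $D$ is the diameter of the range, and gives a tuned rate of order $(D\,\E\abs{u_1-u_0})^{1/2}$. For rare jumps across the whole range, that rate has the same order as \eqref{eq:main}. For frequent small moves it has order $\sqrt{D\rho}$. Theorem~\ref{thm:score} removes both the diameter and the square root.

\subsection{Conditional coverage of the level update}
\label{sec:coverage}

Let $F_0$ be a continuous reference distribution function, for instance the marginal law of the residuals. The ideal level in regime $x$ is $\alpha^*(x)=1-F_0(u(x))$. Its speed, and the error of the pool, are measured by
\[
\rho_0^2=\E\{\alpha^*(X_1)-\alpha^*(X_0)\}^2,\qquad
\kappa^2=\frac1T\sum_{t=1}^T\E\sup_r\abs{\widehat F_t(r)-F_0(r)}^2 .
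\]

\begin{theorem}[Coverage given the regime and the past]
\label{thm:coverage}
Suppose Assumption~\ref{ass:A} holds. Suppose also that $\alpha^*(x)\in J$ and $\abs{F(r\mid x)-F(r'\mid x)}\le L\abs{F_0(r)-F_0(r')}$ for all $x,r,r'$. Then the update \eqref{eq:level} satisfies, for every $\gamma>0$ and $T\ge1$,
\[
\Bigl\{\frac1T\sum_{t=1}^T\E(p_t-\alpha)^2\Bigr\}^{1/2}
\le\Bigl\{L\Bigl(\gamma v_T+\frac{2\rho_0^2}{\gamma}+\frac1{\gamma T}\Bigr)\Bigr\}^{1/2}+2L\kappa .
\]
\end{theorem}

The pool only has to estimate the single law $F_0$. The feedback adapts to the regime.

\emph{Relation to earlier work.} With a fixed quantile function, so that $\kappa=0$, and a stationary start, \citet[Theorem~4.2]{gibbs2021adaptive} bound $\E(p_t-\alpha)^2$ by
\[
\frac{L(1+\gamma)}{\gamma}\,\E\abs{\alpha^*(X_1)-\alpha^*(X_0)}+\frac{L\gamma}{2}.
\]
Their result does not need reversibility. For increments of size $\rho_0$ its tuned order is $L\sqrt{\rho_0}$, against $L\rho_0$ here. The per-step bound of \citet{opoku2026dasc} compares coverage with the moving level $1-\alpha_t$ and needs residual laws that are smooth in the features. Theorem~\ref{thm:coverage} compares it with $1-\alpha$, on average over time, and involves no features.

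\subsection{What cannot be improved}
\label{sec:lower}

\begin{proposition}[The order $\sigma\rho$ is optimal]
\label{prop:lower}
For every $0<\rho\le\sigma$ there is a stream that satisfies Assumption~\ref{ass:A}, with a positive two-state chain, residuals in $\{0,1\}$ and speed $\rho$, on which the following holds. Every method based on past residuals and independent randomisation has $\cR_T\ge\sigma\rho/8$ for all $T$.
\end{proposition}

Taking $Y_t=R_t$ and $\widehat f_t=0$ shows that the lower bound also covers features computed from the series itself, such as those of DASC. In the worst case over reversible streams of a given speed, such features improve the excess loss of tuned ACI by at most a constant factor.

\begin{proposition}[Cycles defeat every step size]
\label{prop:cycle}
For every integer $n\ge2\pi/\sigma^2$ there are residual laws $F(\cdot\mid x)$ on $[0,2]$, indexed by $x\in\mathbb Z_n$, and a number $\rho>0$ with the following properties. Let $X_0$ be uniform and let Assumption~\ref{ass:A}(ii) hold.
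\begin{enumerate}[label=(\alph*)]
\item If $X_{t+1}=X_t\pm1$ with independent fair signs, the speed is $\rho$ and $\cR^*\le\frac{3\sqrt3}2\sigma\rho$.
\item If $X_{t+1}=X_t+1$, the speed is $\rho$ and $\cR^*\ge\frac{\sqrt n}{36}\,\sigma\rho$.
\end{enumerate}
\end{proposition}

The two streams have the same regimes, the same regime frequencies and the same distribution of jump sizes. They differ only in the order of the visits. In (b), a method that knows the position in the cycle can have zero excess loss, so Theorem~\ref{thm:score}(c) fails there too. The residual process constructed for (b) has the same law when time is reversed. Reversibility of the observed series is therefore not enough; the condition must hold for a Markov state.

\subsection{Recency weights}
\label{sec:decay}

Decay-weighted conformal prediction is the other way of discounting the past. Let Assumption~\ref{ass:A} hold for all integer times. For $\theta\in[0,1)$, the method reports at each miss level $a\in(0,1)$ the $(1-a)$-quantile $q_t(a)$ of
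\[
\widehat F_t(r)=(1-\theta)\sum_{j\ge1}\theta^{j-1}\ind\{R_{t-j}\le r\}.
\]
Let $W(\theta)=\E\int_0^1\ell_a(q_t(a),R_t)\,da$. This is half the expected continuous ranked probability score. Let $W^*$ be the infimum of the same loss over all $\cF_{t-1}$-measurable thresholds, which may use the law of the stream and all past regimes.

\begin{theorem}[Past side information removes at most a quarter of the loss]
\label{thm:decay}
If the chain is positive, then
\[
\inf_{\theta}W(\theta)\le W(\tfrac12)\le\tfrac43\,W^* .
\]
The bound $\inf_\theta W(\theta)\le\frac43W^*$ holds with no smaller constant, even for two-state chains.
\end{theorem}

This method is linear in the indicators, so a spectral calculation replaces Lemma~\ref{lem:energy}. The error formula for a single autocorrelation is classical \citep{cox1961prediction}. The extremal stream is a binary analogue of the random walk with noise of \citet{muth1960optimal}.

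\subsection{Summary of what is proved}

Table~\ref{tab:status} lists the hypotheses of each theorem and what is known about its sharpness.

\begin{table}[ht]
\centering
\caption{Hypotheses and sharpness. All proofs are in Appendix~\ref{app:proofs}.}
\label{tab:status}
\small
\begin{tabular}{p{4.3cm}p{5.2cm}p{5.2cm}}
\toprule
Statement & Hypotheses & Sharpness\\
\midrule
Theorem~\ref{thm:stopping} (stopping times) & Assumption~\ref{ass:A}(i) & sharp constant\\
Theorem~\ref{thm:tracking} (tracking) & Assumption~\ref{ass:A}(i) & best constant not determined\\
Theorem~\ref{thm:score} (score) & Assumption~\ref{ass:A}; positivity for (c) & (b) optimal in $\rho$ and $\alpha$ up to a universal factor\\
Theorem~\ref{thm:coverage} (coverage) & Assumption~\ref{ass:A}; Lipschitz laws; ideal levels in $J$ & no lower bound claimed\\
Theorem~\ref{thm:decay} (decay weights) & Assumption~\ref{ass:A}; positivity & sharp constant\\
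\bottomrule
\end{tabular}
\end{table}

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{What the results show.} Recurrence of regimes is the usual argument for similarity weights. Theorem~\ref{thm:score} shows that it is not a sufficient argument: slow reversible regimes may recur indefinitely and be perfectly recognisable, and tuned feedback still comes close to the oracle. Two observations of \citet{opoku2026dasc} point the same way. Plain decay weights had the lowest interval score in most of their simulated cells. A kernel on the hour of day, which is a cyclic state, improved hourly coverage where the spectral weights did not. We do not claim that their streams satisfy Assumption~\ref{ass:A}.

\paragraph{Limits of the results.}
\begin{itemize}
\item \emph{The model.} Residuals are independent given the regime path. Further dependence can be placed in the state if the enlarged chain is reversible, but this changes the oracle and can increase $\rho$. Regimes of fixed duration require a clock in the state and are not covered.
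\item \emph{The criterion.} The results for ACI concern time averages of the expected loss and of the squared conditional coverage error. They do not rank methods by width alone.
\item \emph{The form of the update.} The score bound is proved for the threshold form. For the level form with a pool, only the coverage bound is proved.
\item \emph{Tuning and constants.} The step in Theorem~\ref{thm:score}(b) depends on $\rho$, and the error from choosing it on development data is not analysed. The best constant in \eqref{eq:main} lies between $1/8$ and $3\sqrt3/2$.
\end{itemize}

\paragraph{Where localisation can win.} Within the stationary hidden Markov model, a large gain over tuned ACI needs one of two things. The ideal threshold may move substantially from one step to the next. Or the regimes may carry a net probability current, as daily and weekly cycles do. A benchmark meant to show the benefit of similarity weights should contain one of these.

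\section{Conclusion}

For reversible regimes, the suggestion that a tuned step can replace localisation holds with an explicit error. ACI comes within a constant times $\sqrt{\alpha(1-\alpha)}\,\rho$ of the regime oracle, and no method based on past residuals guarantees a better order. The reason is that a function of a reversible chain, like a martingale, cannot be made much rougher by adaptive sampling. A cycle lacks this property, and there the substitution fails.

\appendix
\section{Proofs}
\label{app:proofs}

Write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\pi)$. The Dirichlet form $\cE(f,g)=\ip{f}{(I-P)g}$ is symmetric and non-negative definite, and $\cE(u,u)=\rho^2/2$.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We express the left side through the Dirichlet form and then bound it using two exchangeable pairs.

\emph{A uniformly chosen step.} Put $y_t=u_t-B_t$, so that $A_t=u_t-y_{t-1}$. Let $\tau$ be uniform on $\{1,\ldots,T\}$ and independent of everything else. Write
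\[
X=X_\tau,\qquad Z^-=y_{\tau-1},\qquad Z^+=y_\tau .
\]
Then $X$ has law $\pi$. Let $\mu_x$ be the conditional law of $Z^+$ given $X=x$, and let $b(x)$ be its mean. Then $b\in L^2(\pi)$. For $\pi$-almost every $x$, the law $\mu_x$ is carried by $(-\infty,u(x)]$.

Since $B_0=B_T=0$, the pairs $(X_0,y_0)$ and $(X_T,y_T)$ have the same law. Hence $(X_{\tau-1},Z^-)$ has the same law as $(X,Z^+)$, namely $\pi(dx)\mu_x(dz)$. Each $y_{t-1}$ is $\cF_{t-1}$-measurable, so by the Markov property
\begin{equation}
\label{eq:joint}
(X_{\tau-1},Z^-,X)\quad\text{has law}\quad\pi(dx')\,\mu_{x'}(dz)\,P(x',dx).
\end{equation}
In particular $\E(Z^-)^2=\E(Z^+)^2$, and so
\begin{equation}
\label{eq:gain}
\E(A_\tau^2-B_\tau^2)=2\,\E\bigl[u(X)(Z^+-Z^-)\bigr]=2\ip bu-2\ip b{Pu}=2\,\cE(b,u).
\end{equation}

\emph{Two exchangeable pairs.} Draw $Z'$ from $\mu_X$, conditionally independently of everything else given $X$. The pair $(Z^+,Z')$ has law $\int\pi(dx)\,\mu_x\otimes\mu_x$, so it is exchangeable. By \eqref{eq:joint}, the pair $(Z^-,Z')$ has law $\iint\pi(dx')P(x',dx)\,\mu_{x'}\otimes\mu_x$. It is exchangeable by detailed balance. Therefore
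\begin{align*}
\E(Z'-Z^-)_+^2&=\tfrac12\E(Z'-Z^-)^2=\E(Z')^2-\ip b{Pb},\\
\E(Z'-Z^+)_+^2&=\tfrac12\E(Z'-Z^+)^2=\E(Z')^2-\ip bb .
\end{align*}
Put $S=u(X)-Z'\ge0$. Then $Z'-Z^-=A_\tau-S$ and $Z'-Z^+=B_\tau-S$. Subtracting the two lines and using the definition of $H_r$ gives
\begin{equation}
\label{eq:twin}
\cE(b,b)=\E\bigl[(A_\tau)_+^2-B_\tau^2\bigr]+\E\bigl[H_S(B_\tau)-H_S(A_\tau)\bigr].
\end{equation}

\emph{Using the hypothesis.} Fix a regular conditional law of $B_t$ given $\cG_t$. Outside one null set, \eqref{eq:huber} holds for all rational $r\ge0$. By dominated convergence it then holds for all $r\ge0$. Given $\tau=t$ and $\cG_t$, the variable $S$ is independent of $B_t$, and $A_t$ is fixed. So \eqref{eq:huber} may be used at $r=S$, and the last expectation in \eqref{eq:twin} is at most $N/T$. With \eqref{eq:gain} this gives $\cE(b,b)\le2\cE(b,u)+N/T$, that is,
\[
\cE(b-u,b-u)\le\cE(u,u)+N/T .
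\]
By the Cauchy--Schwarz inequality for $\cE$,
\[
2\,\cE(b,u)=2\,\cE(u,u)+2\,\cE(b-u,u)\le\rho^2+\sqrt{\rho^2(\rho^2+2N/T)} .
\]
Multiply by $T$ and use \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stopping}]
Adding the times $0$ and $T$ can only increase the sum, so assume $\tau_0=0$ and $\tau_k=T$. Let $w_{t+1}$ be the value of $u$ at the last sampling time not later than $t$. It is $\cF_t$-measurable. Put $B_t=(u_t-w_{t+1})_+$ for $0\le t\le T$, and $d_t=u_t-w_t$ for $1\le t\le T$.

At a sampling time $B_t=0$, and at any other time $B_t=(d_t)_+$. Also $d_t=(u_{t-1}-w_t)+u_t-u_{t-1}\le A_t$. Hence $H_r(B_t)\le H_r(A_t)$, and Lemma~\ref{lem:energy} applies with $N=0$. The sum on the left of \eqref{eq:stopping} equals $\sum_t\{(d_t)_+^2-B_t^2\}$, which is at most $\sum_t(A_t^2-B_t^2)$. Its expectation is therefore at most $2V$.

For sharpness, take the walk on $\{0,\ldots,n\}$ that moves to each neighbour with probability $1/4$ and otherwise stays put. It is reversible for the uniform law and is positive. Let $u(j)=-\sqrt j$ and $c=1/\{4(n+1)\}$. Then
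\[
\rho^2=2c\sum_{j=1}^n\bigl(\sqrt j-\sqrt{j-1}\bigr)^2=\frac c2\{\log n+O(1)\}.
\]
Sample at each visit to $0$, and whenever the walk reaches a new maximum since its last visit to $0$. A return cycle with maximum $M$ contributes $M$ to the sum. By the gambler's ruin formula, $\Prob\{M\ge j\}=1/(4j)$ for $1\le j\le n$. The mean return time is $n+1$. By the renewal reward theorem, the left side of \eqref{eq:stopping} divided by $T$ tends to $c\sum_{j\le n}1/j$ as $T\to\infty$. The ratio of this limit to $\rho^2$ tends to $2$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
Put $d_t=u_t-w_t$, which is $\cG_t$-measurable. We first treat the steps with $d_t>0$. The Taylor remainders of $z_+^2$ and $z_-^2$ are
\begin{align*}
K_t^+&=(d_t-\Delta_t)_+^2-(d_t)_+^2+2(d_t)_+\Delta_t,\\
K_t^-&=(d_t-\Delta_t)_-^2-(d_t)_-^2-2(d_t)_-\Delta_t .
\end{align*}
They are non-negative by convexity, and $K_t^++K_t^-=\Delta_t^2$.

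Let $B_0=B_T=0$ and $B_t=(u_t-w_{t+1})_+$ for $0<t<T$. Define $A_t$ as in Lemma~\ref{lem:energy}. By the position of $w_{t+1}$ and the definition of $A_t$,
\begin{equation}
\label{eq:order}
B_t\le(d_t-\Delta_t)_+\quad(1\le t\le T),\qquad d_t\le A_t\quad(2\le t\le T).
\end{equation}
The function $z_+^2-H_r(z)$ is convex, so the Taylor remainder of $H_r$ is at most that of $z_+^2$. Thus
\[
H_r(B_t)\le H_r(d_t-\Delta_t)\le H_r(d_t)-H_r'(d_t)\Delta_t+K_t^+ .
\]
Since $0\le H_r'(z)\le2z_+$, we have $-H_r'(d_t)\E[\Delta_t\mid\cG_t]\le2(m_t)_-\ind\{d_t>0\}$. For $t\ge2$ we have $H_r(d_t)\le H_r(A_t)$. For $t=1$ we have $H_r(d_1)\le(d_1)_+^2$ and $H_r(A_1)\ge0$. Hence \eqref{eq:huber} holds with
\[
N_t=\E[K_t^+\mid\cG_t]+2(m_t)_-\ind\{d_t>0\}+(d_1)_+^2\ind\{t=1\}.
\]
Write $N^+=\sum_t\E N_t$. The definition of $K_t^+$ and \eqref{eq:order} give
\[
2(d_t)_+\Delta_t\le A_t^2-B_t^2+K_t^++(d_1)_+^2\ind\{t=1\}.
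\]
The left side has expectation $2\,\E[m_t\ind\{d_t>0\}]$. Add $2(m_t)_-\ind\{d_t>0\}$ to both sides, take expectations, sum over $t$ and apply Lemma~\ref{lem:energy}:
\[
2\sum_{t=1}^T\E\bigl[(m_t)_+\ind\{d_t>0\}\bigr]\le N^++V+\sqrt{V(V+2N^+)} .
\]
Changing the signs of $u$, $w$ and $\Delta$ leaves $m_t$ unchanged. It gives the same bound for the steps with $d_t<0$, with a constant $N^-$ such that $N^++N^-=Q$. When $d_t=0$ we have $m_t=0$. Adding the two bounds and using the concavity of the square root,
\[
2\sum_{t=1}^T\E(m_t)_+\le Q+2V+2\sqrt{V(V+Q)}=\bigl(\sqrt V+\sqrt{V+Q}\bigr)^2 .
\]
The second inequality in \eqref{eq:tracking} follows from $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
(a) Apply Theorem~\ref{thm:tracking} with $w_t=q_t$ and $\Delta_t=\eta(E_t-\alpha)$. Here $p_t=1-F(q_t\mid X_t)$. This exceeds $\alpha$ when $q_t<u_t$ and is at most $\alpha$ otherwise. So $m_t=\eta(u_t-q_t)(p_t-\alpha)\ge0$, and $Q=\E(u_1-q_1)^2+T\eta^2v_T$. The loss is convex in $q$, with subgradient $\alpha-E_t$ at $q_t$. Therefore
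\[
\ell_\alpha(q_t,R_t)-\ell_\alpha(u_t,R_t)\le(u_t-q_t)(E_t-\alpha).
\]
Hence $\cR_T\le(\eta T)^{-1}\sum_t\E m_t$, and \eqref{eq:tracking} gives (a).

(b) For $E_t\in\{0,1\}$ we have $(E_t-\alpha)^2=\sigma^2+(1-2\alpha)(E_t-\alpha)$. Summing \eqref{eq:threshold} gives
\[
v_T=\sigma^2+(1-2\alpha)\,\frac{\E(q_{T+1}-q_1)}{\eta T}.
\]
The threshold rises only when it is below the residual, and falls only when it is at or above it. So $\abs{q_{T+1}}\le\abs{q_1}+\eta+\max_{t\le T}R_t$. Since $\E\max_{t\le T}R_t\le(T\,\E R_1^2)^{1/2}$, it follows that $v_T\to\sigma^2$. By (a),
\[
\limsup_{T\to\infty}\cR_T\le\frac1{2\eta}\bigl(\rho+\sqrt{\rho^2+\eta^2\sigma^2}\bigr)^2 .
\]
Take $\eta=\sqrt3\rho/\sigma$ if $\rho>0$, and let $\eta\to0$ if $\rho=0$.

(c) The conditional mean of $u_t$ given $\cF_{t-1}$ is $Pu(X_{t-1})$. For a positive chain, $I-P^2\ge I-P$. Hence
\[
\varepsilon^2\ge\ip u{(I-P^2)u}\ge\cE(u,u)=\rho^2/2,
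\]
and (c) follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Apply Theorem~\ref{thm:tracking} to the function $\alpha^*$, with $w_t=\alpha_t$ and $\Delta_t=\gamma(\alpha-E_t)$. This is allowed because $\alpha^*(X_t)\in J$, so the projected level lies between the unprojected level and $\alpha^*(X_t)$. Then $m_t=\gamma\{\alpha_t-\alpha^*(X_t)\}(p_t-\alpha)$.

Put $z_t=F_0(u_t)-F_0(q_t)$ and $\kappa_t=\sup_r\abs{\widehat F_t(r)-F_0(r)}$. The regime laws are continuous, so
\[
p_t-\alpha=F(u_t\mid X_t)-F(q_t\mid X_t)=\lambda_tz_t\quad\text{for some }\lambda_t\in[0,L].
\]
If $0<\alpha_t<1$, then $\widehat F_t(q_t^-)\le1-\alpha_t\le\widehat F_t(q_t)$. Since $F_0$ is continuous, $\abs{F_0(q_t)-(1-\alpha_t)}\le\kappa_t$. So $\alpha_t-\alpha^*(X_t)$ is within $\kappa_t$ of $z_t$. If $\alpha_t\le0$, then $\alpha_t-\alpha^*(X_t)\le z_t\le0$. If $\alpha_t\ge1$, then $\alpha_t-\alpha^*(X_t)\ge z_t\ge0$. In all three cases
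\[
m_t\ge\gamma\lambda_t\bigl(z_t^2-\kappa_t\abs{z_t}\bigr).
\]
It follows that
\[
(m_t)_-\le\frac{\gamma L\kappa_t^2}{4},\qquad
(p_t-\alpha)^2\le L\lambda_tz_t^2\le\frac L\gamma(m_t)_++L\kappa_t\abs{p_t-\alpha}.
\]
The first inequality gives $Q/T\le1/T+\gamma^2v_T+\gamma L\kappa^2/2$. Let $e$ denote the left side of the bound in the theorem. Averaging the second inequality, and using \eqref{eq:tracking} and the Cauchy--Schwarz inequality,
\[
e^2\le L\Bigl(\frac{2\rho_0^2}\gamma+\gamma v_T+\frac1{\gamma T}\Bigr)+\frac{L^2\kappa^2}2+L\kappa e .
\]
For non-negative numbers, $e^2\le x+ye$ implies $e\le\sqrt x+y$. Since $1+2^{-1/2}<2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\beta=2\rho^2\le1/2$ and $\delta=\sigma\rho/2<\min(\alpha,1-\alpha)$. Let $X_0$ be uniform on $\{-1,1\}$. At each step, redraw the state uniformly with probability $\beta$ and keep it otherwise. This chain is reversible and positive. Given $\cG_t$, let $R_t$ be Bernoulli with mean $\alpha+\delta X_t$. Then $u_t=(1+X_t)/2$ and $\E(u_1-u_0)^2=\beta/2=\rho^2$.

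Clipping a threshold to $[0,1]$ does not increase its loss. For $q_t\in[0,1]$, the excess loss given $\cG_t$ is $\delta\abs{q_t-u_t}$. Put $M_t=\E[X_t\mid R_1,\ldots,R_{t-1}]$. Conditioning on the past residuals and the randomisation shows that the expected excess loss at time $t$ is at least $\delta(1-\E\abs{M_t})/2$.

Let $I_t$ be the mutual information between $X_t$ and $(R_1,\ldots,R_{t-1})$, so that $I_1=0$. Given $X_t$, the residual $R_t$ is independent of the earlier ones. Observing it therefore adds at most $I(X_t;R_t)$, and $I(X_t;R_t)\le\delta^2/\sigma^2$ because relative entropy is bounded by the $\chi^2$ divergence. One step of the chain mixes the posterior with the uniform law, with weight $\beta$ on the latter. By convexity of relative entropy,
\[
I_{t+1}\le(1-\beta)(I_t+\delta^2/\sigma^2).
\]
Hence $I_t\le\delta^2/(\beta\sigma^2)=1/8$. Pinsker's inequality gives $\E M_t^2\le2I_t\le1/4$. The expected excess loss is thus at least $\delta/4=\sigma\rho/8$ at every step.
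\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Put $\omega=2\sin(\pi/n)$, so that $\omega\le2\pi/n\le\sigma^2$. Put $s=\sigma\sqrt{\omega/2}$ and
\[
c_t=\sqrt2\,s\cos(2\pi X_t/n),\qquad R_t=\alpha+c_t+\xi_t,
\]
where the $\xi_t$ are uniform on $[0,1]$ and independent of each other and of the chain. Then $\abs{c_t}\le\sigma^2$, $R_t\in[0,2]$, $u_t=1+c_t$ and $\E c_t^2=s^2$. Both chains have speed $\rho=\omega s$. Part (a) follows from Theorem~\ref{thm:score}.

For (b), fix $\eta>0$. The thresholds stay in a bounded interval. Put $d_t=u_t-q_t$, and let $\psi(d)$ be $d$ clipped to $[-\alpha,1-\alpha]$. Then $p_t-\alpha=\psi_t$, where $\psi_t=\psi(d_t)$. The excess loss given $\cG_t$ is $\int_0^{d_t}\psi\ge d_t\psi_t/2$. Moreover,
\begin{equation}
\label{eq:clip}
\psi_t^2\le d_t\psi_t,\qquad\abs{d_t-\psi_t}\le d_t\psi_t/\sigma^2 .
\end{equation}
Write $\av(Z)$ for the limit of $T^{-1}\sum_{t\le T}\E Z_t$ along a sequence of horizons on which the finitely many bounded averages below converge. Define $x\ge0$ by $\av(d\psi)=x^2s^2$. Then $\av(\psi^2)\le x^2s^2$ and $\limsup_T\cR_T\ge x^2s^2/2$.

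\emph{A small loss needs a small step.} Telescope $(q_t-1)^2$, using $q_t-1=c_t-d_t$. As in the proof of Theorem~\ref{thm:score}(b), $v_T\to\sigma^2$. This gives
\[
\eta\sigma^2/2=\av(d\psi)-\av(c\psi)\le s^2(x^2+x),
\]
so $\eta\le\omega(x^2+x)$.

\emph{A small loss needs a large step.} Let $C_t=\sqrt2\,(s/\omega)\sin\{2\pi(X_t+\tfrac12)/n\}$. Then $C_t-C_{t-1}=c_t$ and $\E C_t^2=s^2/\omega^2$. Summation by parts gives
\[
s^2-\av(dc)=\av\bigl((q-1)c\bigr)=-\eta\av(\psi C)\le\eta xs^2/\omega .
\]
By \eqref{eq:clip} and $\abs{c_t}\le\sigma^2$, we have $\av(dc)\le(x+x^2)s^2$. Hence $1\le x+x^2+\eta x/\omega$.

Together the two bounds give $1\le x(1+x)^2$, which forces $x^2>1/5$. For every $\eta$, therefore,
\[
\limsup_{T\to\infty}\cR_T\ge\frac{s^2}{10}=\frac{\sigma\rho}{10\sqrt{2\omega}}\ge\frac{\sigma\rho\sqrt n}{10\sqrt{4\pi}}\ge\frac{\sigma\rho\sqrt n}{36}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
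Let $G$ be a distribution function with $(1-a)$-quantiles $q(a)$. We have
\[
\ell_a(q,R)=\int\bigl[(1-a)\ind\{q\le r<R\}+a\ind\{R\le r<q\}\bigr]\,dr ,
\]
and $q(a)\le r$ if and only if $a\ge1-G(r)$. Integrating over $a$ gives the standard identity
\[
\int_0^1\ell_a(q(a),R)\,da=\frac12\int\bigl(G(r)-\ind\{R\le r\}\bigr)^2dr .
\]
The infimum $W^*$ is attained by the quantiles of the law of $R_t$ given $\cF_{t-1}$. It is therefore enough to compare the mean squared errors of the two forecasts of $U_t=\ind\{R_t\le r\}$ for each fixed $r$.

Put $f(x)=F(r\mid x)$. By Assumption~\ref{ass:A}, the variables $U_t-f(X_t)$ are uncorrelated with each other and with every $f(X_j)$. Let $\nu$ be the spectral measure of $f-\int f\,d\pi$ for $P$, plus a point mass at $0$ of size $\int f(1-f)\,d\pi$. It is carried by $[0,1]$. The autocovariance of $U_t$ at lag $j\ge0$ is $\int\lambda^j\nu(d\lambda)$, with $0^0=1$. The best forecast is $Pf(X_{t-1})$, and its mean squared error is $\int(1-\lambda^2)\,\nu(d\lambda)$.

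Consider a sequence with autocovariance $\lambda^j$. The covariance of its current value with the decay-weighted average of its past is $k=(1-\theta)\lambda/(1-\theta\lambda)$. The recursion for the average shows that its variance is $(1-\theta+2\theta k)/(1+\theta)$. The mean squared error is thus $2(1-k)/(1+\theta)$. This error is linear in the autocovariance, so
\begin{equation}
\label{eq:ewma}
\E\bigl(\widehat F_t(r)-U_t\bigr)^2=\int\frac{2(1-\lambda)}{(1+\theta)(1-\theta\lambda)}\,\nu(d\lambda).
\end{equation}
For $\lambda\in[0,1]$ we have $(1-\lambda/2)(1+\lambda)\ge1$. At $\theta=1/2$ the integrand is therefore at most $\frac43(1-\lambda^2)$, which proves the inequality.

For sharpness, let $X_t\in\{0,1\}$ be uniform and flip with probability $\beta<1/4$ at each step. Let $R_t=1-X_t$ with probability $2\beta$, and $R_t=X_t$ otherwise. Only $r\in[0,1)$ contributes. For such $r$, the measure $\nu$ has mass $2\beta(1-2\beta)$ at $0$ and mass $(1-4\beta)^2/4$ at $1-2\beta$. Hence $2W^*/\beta\to3$ as $\beta\to0$. Along any sequence with $\beta\to0$ and $\theta\to\theta_0\in[0,1]$, equation~\eqref{eq:ewma} gives
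\[
\frac{2W(\theta)}{\beta}\longrightarrow\frac4{1+\theta_0}+\frac1{1-\theta_0^2}=4+\frac{(2\theta_0-1)^2}{1-\theta_0^2}\ge4,
\]
where the limit is infinite if $\theta_0=1$. By compactness of $[0,1]$, it follows that $\liminf_{\beta\to0}\inf_\theta W(\theta)/W^*\ge4/3$.
\end{proof}

\end{document}
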